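\documentclass[10pt, twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Open-Minded Advisers: A Proof by Moving One Threshold at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a complete proof of the social teaching theorem of Rhim and Goyal. Two agents test a binary hypothesis in sequence from Gaussian signals, and their initial beliefs are chosen to minimize the Bayes risk of the second. The theorem places the first agent's optimal belief strictly between the true prior and the cost-neutral prior, unless all three coincide. The original argument assumes a conjectured integral inequality, takes a stationary point to be optimal, and asserts that the optimizers are monotone. We need none of these steps. One contraction argument settles the neutral case and the direction of the first agent's bias. Four changes of threshold then show that her belief does not reach the neutral prior. This last step uses two Gaussian estimates, one of which involves a four-row table.
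\end{abstract}

\section{Introduction}
Suppose that Alexis chooses between two alternatives using a noisy private signal. Blake then chooses using his own signal and her choice, and only his decision counts. If Alexis leans heavily toward the likelier alternative, her choice says little about her signal. She may therefore help Blake by acting on a more moderate belief than the true prior warrants.

Sequential models of this kind go back to~\cite{Banerjee,BHW}, and the corresponding sensor problem is known as serial detection~\cite{VTT}. Rhim and Goyal~\cite{RG} let the agents hold inaccurate beliefs and asked which beliefs are best. Their main theorem says that, for Gaussian signals, Alexis should be \emph{open minded}: her belief should move from the true prior toward the cost-neutral one, without reaching it.

Their argument combines a conjectured inequality, a computation of partial derivatives, and the geometry of the receiver operating characteristic. It also leaves two steps unproved. Optimality at the neutral prior is inferred from stationarity, and the optimal beliefs are asserted to be monotone in the prior. Seo \emph{et al.}~\cite{Seo} later extended the analysis to unequal noise levels and brought Sampford's inequalities~\cite{Sampford} to the problem. We borrow that tool from them. We know of no earlier complete proof of the theorem as stated in~\cite{RG}.

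The idea here is to let Blake's two thresholds vary independently in a box. The best responses then contract, so a rule that no single threshold can improve is globally optimal in the box. This replaces the conjecture, the derivative computation, and the geometry. A related use of the Gaussian optimality conditions, for two parallel sensors, is due to Irving and Tsitsiklis~\cite{IT}. The rest of our work goes into showing that Alexis stops short of the neutral prior. In~\cite{RG} this is read off from the monotonicity assertion, and it cannot be deduced from stationarity.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:update} describes the decision rules and proves the contraction lemma. Section~\ref{sec:optimal} proves the theorem, and Section~\ref{sec:conclusion} concludes. The Appendix contains the two estimates.

\section{Problem Description}\label{sec:problem}
The state $H\in\{0,1\}$ equals $0$ with probability $p_0\in(0,1)$. Given $H$, the two signals are independent $\mathcal N(Hh_1,\sigma^2)$ variables, where $h_1,\sigma>0$. After an affine change they have law $P_0=\mathcal N(-a,1)$ or $P_1=\mathcal N(a,1)$, with $a=h_1/(2\sigma)$. The likelihood ratio at $y$ is then $e^{2ay}$.

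A false alarm costs $c_{10}>0$ and a miss costs $c_{01}>0$. An agent who gives probability $q$ to $H=0$ decides $1$ when the signal exceeds
\[
 \lambda(q)=\frac1{2a}\log\frac{c_{10}q}{c_{01}(1-q)}.
\]
This function is increasing and vanishes at the neutral prior $\bar p=c_{01}/(c_{10}+c_{01})$. Alexis and Blake start with beliefs $q_1$ and $q_2$, and Blake interprets her decision as though she shared his belief. We use the coordinates
\[
 \theta=\lambda(p_0),\qquad t=\lambda(q_1),\qquad s=\lambda(q_2).
\]
A pair of beliefs is \emph{optimal} if it minimizes Blake's Bayes risk under the true prior. Exchanging the hypotheses reverses the signs of $\theta$, $t$, and $s$, so it suffices to treat $\theta\ge0$.

Let $\phi$ and $Q$ be the standard normal density and upper tail, and let $\eta=\phi/Q$. We use the standard bounds $z<\eta(z)<z+1/z$ for $z>0$, and Sampford's inequalities~\cite{Sampford}
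\begin{equation}\label{eq:sampford}
 0<\eta'<1,\qquad \eta''>0\qquad\text{on }\mathbb R.
\end{equation}

\section{Belief Update and Decision Making}\label{sec:update}

\subsection{The Evidence in an Interval}
Learning that a signal lies in an interval $I$ lowers an agent's threshold by
\[
 g(I)=\frac1{2a}\log\frac{P_1(I)}{P_0(I)}.
\]
We write $g(x,y)$ when $I$ has endpoints $x$ and $y$, possibly infinite, and set $g(x,x)=x$ by continuity. Note that $g(-I)=-g(I)$.

\begin{lemma}\label{lem:g}
Let $x<y$.
\begin{itemize}
\item[(a)] $g(x,y)$ increases strictly with each endpoint, and $g(x+h,y+h)<g(x,y)+h$ for $h>0$.
\item[(b)] If $x+y>0$, then $g(x,y)<(x+y)/2$. If $x+y<0$, the inequality is reversed.
\item[(c)] If $x+y>0$, then $\partial_x\partial_y g(x,y)>0$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $M_I(\mu)$ be the mean of $\mathcal N(\mu,1)$ conditioned on $I$. The log-probability of $I$ has derivative $M_I(\mu)-\mu$ in $\mu$, so $g(I)$ is the average of $M_I$ over $[-a,a]$. The mean $M_I(\mu)$ increases strictly with each endpoint, and also with $\mu$ because $M_I'$ is a variance. Since $M_{I+h}(\mu)=h+M_I(\mu-h)$, (a) follows.

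The function $M_\ell=M_{(-\ell,\ell)}$ is odd, so for $p>0$,
\begin{equation}\label{eq:mid}
 g(p-\ell,p+\ell)=p-\frac1{2a}\int_{|a-p|}^{a+p}M_\ell(\mu)\,d\mu<p.
\end{equation}
This gives (b). If $f_i$ is the density of $P_i$ conditioned on $(x,y)$, then
$2a\,\partial_x\partial_y g=f_1(x)f_1(y)-f_0(x)f_0(y)$.
The ratio of the two products is $e^{2a(x+y-2g)}>1$, which gives (c).
\end{IEEEproof}

\subsection{Blake's Thresholds}
Put
\begin{equation}\label{eq:B}
 B(x)=g(x,\infty)=\frac1{2a}\int_{x-a}^{x+a}\eta(z)\,dz,\qquad b=B(0).
\end{equation}
By~\eqref{eq:sampford}, $B$ is positive and convex, and $0<B'<1$. After Alexis decides $0$ or $1$, respectively, Blake uses the threshold
\[
 u_s=s+B(-s)\qquad\text{or}\qquad v_s=s-B(s).
\]
Both increase strictly with $s$, and
\begin{equation}\label{eq:uv}
 u_0=b,\qquad v_s=-u_{-s}\le0,\qquad u_s-v_s\ge2b.
\end{equation}
We also admit the limits $s=\pm\infty$, where $(u_s,v_s)$ is $(\infty,0)$ or $(0,-\infty)$. An optimal pair then always exists, and by continuity any minimizer among finite $s$ remains optimal.

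\subsection{Best Responses}
Let $R(t,u,v)$ be the risk when Alexis uses threshold $t$ and Blake uses arbitrary thresholds $u$ and $v$. The final decision is $1$ on the set
\[
 \{y_1\le t,\ y_2>u\}\cup\{y_1>t,\ y_2>v\}.
\]
Moving one threshold adds or removes a rectangle. Removing $I\times J$ changes the risk by
\[
 c_{01}(1-p_0)P_1(I)P_1(J)-c_{10}p_0P_0(I)P_0(J),
\]
which has the sign of $g(I)+g(J)-\theta$. Hence moving one threshold from $z$ to $z'$ changes $R$ by an amount with the sign of
\begin{equation}\label{eq:sign}
 (z'-z)\bigl(g(z,z')-z^\circ\bigr).
\end{equation}
Here the \emph{best response} $z^\circ$ for $u$, for $v$, and (when $u>v$) for $t$ is, respectively,
\[
 U_t=\theta+B(-t),\quad V_t=\theta-B(t),\quad T=\theta-g(v,u).
\]
In particular, $\partial R/\partial z$ has the sign of $z-z^\circ$. The equation $t=T$ is the first-order condition found in~\cite{RG}.

\begin{lemma}\label{lem:box}
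Let $\mathcal U,\mathcal V\subseteq[-\infty,\infty]$ be closed intervals, and let $\widehat U_t,\widehat V_t$ be their points nearest to $U_t,V_t$. Suppose that $\widehat U_t>\widehat V_t$ for all $t$, and that
\[
 \psi(t)=t-\theta+g(\widehat V_t,\widehat U_t)
\]
vanishes at $t_0$. Then $(t_0,\widehat U_{t_0},\widehat V_{t_0})$ is the unique minimizer of $R$ on $\mathbb R\times\mathcal U\times\mathcal V$.
\end{lemma}
\begin{IEEEproof}
For fixed $t$, the unique best pair in the box is $(\widehat U_t,\widehat V_t)$. Except at finitely many $t$, each of these thresholds is either locally constant or a best response. So the derivative of $R(t,\widehat U_t,\widehat V_t)$ has the sign of $\psi(t)$. Raising $t$ by $h$ lowers each threshold by at most $h$, and hence lowers $g$ by less than $h$. Thus $\psi$ is strictly increasing.
\end{IEEEproof}

\section{Optimal Initial Belief}\label{sec:optimal}
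The neutral case and the direction of Alexis's bias now follow together.

\begin{theorem}\label{thm:direction}
Let $(t^*,s^*)$ be optimal. If $\theta=0$, then $t^*=s^*=0$. If $\theta>0$, then $s^*>0$ and $\theta-b\le t^*<\theta$.
\end{theorem}
\begin{IEEEproof}
The box $u\le b$, $v\le-b$ contains $(u_s,v_s)$ for every $s\le0$. Since $U_\theta=u_\theta\ge b$, $V_\theta=v_\theta\ge-b$, and $g(-b,b)=0$, Lemma~\ref{lem:box} applies with $t_0=\theta$. So $(t,s)=(\theta,0)$ is the unique best pair with $s\le0$. If $\theta=0$, symmetry gives the same for $s\ge0$.

If $\theta>0$, the pair $(\theta,\theta)$ is strictly better than $(\theta,0)$, because it gives Blake his best responses. Hence $s^*>0$. By~\eqref{eq:uv}, $-u_{s^*}<v_{s^*}\le0$, so $\theta-t^*=g(v_{s^*},u_{s^*})$ lies in $(0,b]$.
\end{IEEEproof}

It remains to exclude $t^*\le0$ when $0<\theta\le b$. We use the following estimates, which are proved in the Appendix.

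\begin{lemma}\label{lem:est}
(a) $B''\le1/(3b)$ on $\mathbb R$.

(b) If $0<\theta\le b$, there are $x\in[b,b+\frac79\theta]$ and $y\in[x,b+\theta]$ such that
\[
 g(x,y)-g(\theta-b,y)\ge b,\qquad g(\theta-b,x)\le\tfrac{13}{18}\theta.
\]
\end{lemma}

\begin{theorem}[{stated in~\cite{RG}}]\label{thm:main}
Every optimal pair $(q_1^*,q_2^*)$ satisfies the following.
\begin{itemize}
\item If $p_0<\bar p$, then $p_0<q_1^*<\bar p$.
\item If $p_0=\bar p$, then $q_1^*=q_2^*=p_0$.
\item If $p_0>\bar p$, then $\bar p<q_1^*<p_0$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:direction} and symmetry, it suffices to rule out an optimal pair whose thresholds $(t,u,v)$ have $t\le0$ while $0<\theta\le b$. For such a pair, $\theta=t+g(v,u)$.

We first reduce to a rule with Alexis's threshold at zero. By Lemma~\ref{lem:g}(b) and~\eqref{eq:uv},
\[
 U_t=g(v,u)+u_t\le g(v,u)+b<u.
\]
If also $v>V_t$, a decrease in $s$ would improve both of Blake's thresholds. Therefore $v\le V_t\le\theta-b-t$, and Lemma~\ref{lem:g} gives
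\[
 g(\theta-b,u)\ge g(v+t,u+t)\ge\theta>g(\theta-b,\theta+b).
\]
Choose $w\in(\theta+b,u]$ with $g(\theta-b,w)=\theta$. Lemma~\ref{lem:box}, with $\mathcal U=[w,\infty]$, no restriction on $v$, and $t_0=0$, yields
\[
 R(t,u,v)\ge R(0,w,\theta-b).
\]

We now make four moves from the rule on the right, checking each by~\eqref{eq:sign}. Take $x,y$ from Lemma~\ref{lem:est}(b), and put $\tau=\frac59\theta$.

First, lower $w$ to $x$. This does not raise the risk, since Lemma~\ref{lem:g}(c) gives
\[
 g(x,w)-g(\theta-b,w)\ge g(x,y)-g(\theta-b,y)\ge b,
\]
that is, $g(x,w)\ge U_0$.

Second, raise Alexis's threshold from $0$ to $\tau$. This strictly lowers the risk, since
\[
 g(0,\tau)<\tfrac5{18}\theta\le\theta-g(\theta-b,x).
\]

The last two moves restore thresholds that come from a belief. By Lemma~\ref{lem:est}(a),
\[
 B(\pm2\tau)-2B(\pm\tau)+b\le\tau^2/(3b)\le\theta/9.
\]
Since $x\le b+\frac79\theta$, it follows that
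\[
 u_{2\tau}\le2U_\tau-x,\qquad
 v_{2\tau}\ge\underline v:=2V_\tau-(\theta-b).
\]
Let $r$ be the least number with $u_r\ge x$ and $v_r\ge\underline v$. One of these is an equality. If $u_r=x$, then $v_r\le x-2b<\theta-b$. If $u_r>x$, then $v_r=\underline v<\theta-b$ and $r\le2\tau$.

Third, if $u_r>x$, raise $x$ to $u_r$. This does not raise the risk, since
\[
 g(x,u_r)\le(x+u_{2\tau})/2\le U_\tau.
\]

Fourth, lower $\theta-b$ to $v_r$. Both numbers are nonpositive, so
\[
 g(v_r,\theta-b)\ge(\underline v+\theta-b)/2=V_\tau,
\]
and again the risk does not rise.

Thus $R(\tau,u_r,v_r)<R(t,u,v)$, contradicting optimality.
\end{IEEEproof}

Stationarity alone could not have given this last bound. Fix a large $s$, let $t\in[v_s,0]$, and set $\theta=t+g(v_s,u_s)>0$, so that the risk is stationary in $t$. At $t=v_s$, both of Blake's thresholds exceed their best responses, and the derivative in $s$ is positive. At $t=0$ it is negative: $V_0-v_s\sim(1-B'(0))/s$ and $dv_s/ds\sim s^{-2}$, while the contribution of $u_s$ is exponentially small. In between lies a stationary pair with $t<0<\theta$.

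\section{Conclusion}\label{sec:conclusion}
Alexis's decision matters only when Blake's signal falls between his two thresholds. She should therefore shift her threshold by the evidence that this event carries. The contraction lemma shows that, at an optimum, this evidence favors the alternative that the prior and costs disfavor. That is why she is open minded. The four moves show that the evidence is never strong enough to cancel the prior.

\appendix[Two Gaussian Estimates]
We prove Lemma~\ref{lem:est}. By~\eqref{eq:B},
\[
 b=\frac1{2a}\log\frac{1-Q(a)}{Q(a)}=\frac12\int_{-1}^1\eta(az)\,dz.
\]
As $a$ grows, $b$ increases from $\sqrt{2/\pi}$ because $\eta$ is convex, and $b/a$ decreases because $z\eta'(z)<\eta(z)$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:est}(a)]
Put $m=\eta-z>0$. Differentiating $\eta'=\eta m$ twice gives
\begin{align*}
 \eta'''&=(\eta+m)\eta''-2\eta'(1-\eta')\\
 &\ge2\sqrt{\eta'}\,\bigl(\eta''-\sqrt{\eta'}(1-\eta')\bigr).
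\end{align*}
Here $\sqrt{\eta'}(1-\eta')\le2/3^{3/2}<0.385$. If $\eta''$ ever exceeded $0.385$, it would increase from then on, contradicting $\eta'<1$. So~\eqref{eq:sampford} and~\eqref{eq:B} give $B''\le\min\{0.385,1/(2a)\}$. At $a=1.3$ we have $b<0.86$. Hence $bB''\le0.86\cdot0.385$ for $a\le1.3$, and $bB''\le0.86/2.6$ for $a\ge1.3$. Both bounds are below $1/3$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:est}(b)]
The function $M_\ell$ is concave on $[0,\infty)$. This is a case of the GHS inequality~\cite{EMN}, and it has a short direct proof. For $\mu>0$, let $f$ be the conditioned density and $M=M_\ell(\mu)>0$. The probability of $(-\ell,\ell)$ decreases in $\mu$, so $M<\mu$. Hence $D(z)=f(M+z)-f(M-z)$ is nonnegative for $0<z<z_0=\ell-M$ and nonpositive for $z>z_0$. Since $\int_0^\infty zD(z)\,dz=0$, the third central moment is
\[
 M_\ell''(\mu)=\int_0^\infty z(z^2-z_0^2)D(z)\,dz\le0.
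\]

For $p>0$, use~\eqref{eq:mid} to write
\[
 \kappa_a(p,\ell):=1-\frac{g(p-\ell,p+\ell)}p
 =\frac1{2ap}\int_{|a-p|}^{a+p}M_\ell.
\]
The integral vanishes at $p=0$, and its second derivative in $p$ is $M_\ell'(a+p)-M_\ell'(|a-p|)\le0$. So $\kappa$ is nonincreasing in $p$ and, by symmetry, in $a$. It increases with $\ell$, because $M_\ell(\mu)$ is the mean of $|Y|\tanh(\mu|Y|)$ given $|Y|<\ell$, where $Y\sim\mathcal N(\mu,1)$. Concavity also gives $\kappa\le M_\ell'(0)$, and this variance is at most the uniform variance $\ell^2/3$.

\emph{Case $a\le3$.} We claim that
\begin{equation}\label{eq:kappa}
 \kappa_a(b,b)\ge\frac16+\frac{b^2}{54},\qquad
 \kappa_a\bigl(\tfrac56b,\tfrac56b\bigr)\ge\frac2{15}.
\end{equation}
If $a\le a_2$ and $b_1\le b\le b_2$, monotonicity gives $\kappa_a(cb,cb)\ge K_c:=\kappa_{a_2}(cb_2,cb_1)$. So~\eqref{eq:kappa} follows from the table below. Each $K_c$ is an explicit expression in four values of $Q$, and is rounded down. The column $\frac16+\frac{b_2^2}{54}$ is rounded up.
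\begin{center}\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{ccccc}
\hline
$(a_1,a_2]$ & $[b_1,b_2]$ & $K_1$ & $\frac16+\frac{b_2^2}{54}$ & $K_{5/6}$\\[2pt]
\hline
$(0,0.8]$   & $[0.797,0.822]$ & 0.185 & 0.180 & 0.134\\
$(0.8,1.5]$ & $[0.821,0.879]$ & 0.185 & 0.181 & 0.136\\
$(1.5,2.2]$ & $[0.878,0.969]$ & 0.191 & 0.185 & 0.143\\
$(2.2,3]$   & $[0.968,1.102]$ & 0.197 & 0.190 & 0.152\\
\hline
\end{tabular}
\end{center}

Take $x=b+\frac23\theta$ and $y=b+\theta$. The interval $(\theta-b,x)$ has center $\frac56\theta\le\frac56b$ and half-length at least $\frac56b$. Hence $g(\theta-b,x)\le\frac{13}{15}\cdot\frac56\theta=\frac{13}{18}\theta$. Likewise,
\[
 g(\theta-b,y)\le\tfrac56\theta-\theta b^2/54.
\]
The interval $(x,y)$ has center $b+\frac56\theta\le2b$ and half-length $\theta/6$, so $\kappa\le\ell^2/3$ gives
\[
 g(x,y)\ge b+\tfrac56\theta-\theta b^2/54.
\]
Subtracting completes this case.

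\emph{Case $a\ge3$.} Put $X=\frac{31}{18}b$. From $Q(a)<\phi(a)/a$ we get $2ab\ge a^2/2+2$, so $X\ge\frac{31}{72}a+\frac{31}{18a}$. From $b/a\le1.102/3$ we get $a-X\ge1$. As $\eta(z)-z$ decreases and $\eta(1)<1.53$, it follows that $\eta(a-X)\le a-X+0.53$. Log-concavity of $Q$ and convexity of $\eta$ now give
\begin{align*}
 2a\,g(0,X)&=\log\frac{Q(a-X)-Q(a)}{Q(a)-Q(a+X)}\\
 &\le\log\frac{Q(a-X)}{Q(a)}=\int_{a-X}^a\eta(z)\,dz\\
 &\le\frac X2\Bigl(2a-X+\frac1a+0.53\Bigr)\le\frac{26}{31}aX.
\end{align*}
The last step uses $\frac{31}{72}-\frac{10}{31}>\frac1{10}$ and $\frac a{10}+\frac{13}{18a}\ge2\sqrt{13/180}>0.53$. Thus $\kappa_a(X/2,X/2)\ge\frac5{31}$.

Take $x=y=b+\frac{13}{18}\theta$. The interval $(\theta-b,x)$ has center $\frac{31}{36}\theta\le X/2$ and half-length at least $X/2$. Hence
\[
 g(\theta-b,x)\le\tfrac{26}{31}\cdot\tfrac{31}{36}\theta
 =\tfrac{13}{18}\theta=g(x,x)-b,
\]
which gives both required inequalities.
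\end{IEEEproof}

\begin{thebibliography}{9}
\bibitem{Banerjee} A.~V. Banerjee, ``A simple model of herd behavior,'' \emph{Quart. J. Econ.}, vol.~107, pp.~797--817, 1992.
\bibitem{BHW} S.~Bikhchandani, D.~Hirshleifer, and I.~Welch, ``A theory of fads, fashion, custom, and cultural change as informational cascades,'' \emph{J. Polit. Econ.}, vol.~100, pp.~992--1026, 1992.
\bibitem{VTT} R.~Viswanathan, S.~C.~A. Thomopoulos, and R.~Tumuluri, ``Optimal serial distributed decision fusion,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~24, pp.~366--376, 1988.
\bibitem{RG} J.~B. Rhim and V.~K. Goyal, ``Social teaching: Being informative vs. being right in sequential decision making,'' arXiv:1212.6592, 2012.
\bibitem{Seo} D.~Seo, R.~K. Raman, J.~B. Rhim, V.~K. Goyal, and L.~R. Varshney, ``Beliefs in decision-making cascades,'' arXiv:1812.04419, 2018.
\bibitem{Sampford} M.~R. Sampford, ``Some inequalities on Mill's ratio and related functions,'' \emph{Ann. Math. Statist.}, vol.~24, pp.~130--132, 1953.
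\bibitem{IT} W.~W. Irving and J.~N. Tsitsiklis, ``Some properties of optimal thresholds in decentralized detection,'' in \emph{Proc. SPIE}, vol.~1611, 1992.
\bibitem{EMN} R.~S. Ellis, J.~L. Monroe, and C.~M. Newman, ``The GHS and other correlation inequalities for a class of even ferromagnets,'' \emph{Commun. Math. Phys.}, vol.~46, pp.~167--182, 1976.
\end{thebibliography}

\end{document}
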